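# Achievable Diversity Tables in Compressive Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** When $L$ zero-mean Gaussian classes are observed through noisy linear measurements, each pair of classes has its own diversity order. This paper asks which tables of pairwise diversity orders a dictionary can produce, up to a common scale factor, when the ranks and the number of measurements are free. For $L\le5$, the triangle inequality is the only constraint on a rational table. For $L=6$, one further inequality and its relabelings complete the description. For every $L$, we prove a spectral inequality whose constant is best possible and independent of the dimension. As a consequence, the worst-case factor within which a metric can be approximated by an achievable table is $\Theta(\log L)$. For metrics with distances in $[1,R]$ and any number of classes, it is exactly $\max(1,R/2)$. When $L$ is part of the input, exact achievability is undecidable.

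## I. Introduction

A classifier rarely needs to avoid all errors equally. Closely related classes may have to share most of their dictionary atoms, while other pairs must almost never be confused. The natural specification for a dictionary is therefore a table, with one reliability level for each pair of classes.

Reboredo, Renna, Calderbank and Rodrigues [1] measured the reliability of a pair of Gaussian classes by its diversity order, the exponent with which the Bhattacharyya bound decays at low noise. They expressed it through three ranks and proposed it as a criterion for dictionary design. They also noted that geometry excludes some values of these ranks, and their multiple-class experiment starts from a prescribed table of ranks. Later work relates the smallest pairwise diversity order to the number of measurements [2] and to the number of classes [3]. We ask a question that appears not to have been considered: *which tables can occur at all?*

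The diversity order is a multiple of the subspace distance used in network coding [4], so the question meets two other lines of work. The first concerns linear rank inequalities. Those involving all sums of four or five subspaces are known [5], [6], but we know of no complete list for six. We settle the six-subspace problem for pairwise distances.

The second concerns metric embeddings. Every metric on $L$ points is within a factor $O(\log L)$ of a nonnegative combination of cuts [7], and expanders show that this is optimal for cuts [8]. That lower bound does not apply to subspaces, which produce more tables than cuts do. An unbounded loss for subspaces can be deduced by combining the nonpositive curvature of subspace lattices [9] with the main theorem of [10]. We obtain the optimal order of the loss, and its exact value for tables of bounded dynamic range. A related universality question for information distance is posed in [11].

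Our main tool for many classes is that the diversity order is a low-noise limit of squared Fisher–Rao distances. This lets us use the barycenter argument for nonpositively curved manifolds, due to Wang and Gromov and developed by Izeki and Nayatani [12].

Matrices and vectors are written in bold. We write $\mathrm{im}(\cdot)$ for the column space, $\|\cdot\|$ for the Frobenius norm and $\preceq$ for the positive semidefinite order. All proofs are in the appendices.

## II. The Diversity Table Problem

As in [1], the classifier observes
$$\mathbf y=\mathbf\Phi\mathbf x+\mathbf n,\qquad \mathbf\Phi\in\mathbb R^{M\times N},\quad \mathbf n\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I),\tag{1}$$
where $\mathbf x\sim\mathcal N(\mathbf 0,\mathbf\Sigma_i)$ under class $i\in\{1,\dots,L\}$. All priors are positive. Put $U_i=\mathrm{im}(\mathbf\Phi\mathbf\Sigma_i\mathbf\Phi^T)$, $r_i=\dim U_i$ and $r_{ij}=\dim(U_i+U_j)$. By [1, Theorem 1], the diversity order of the pair $i,j$ is
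$$d_{ij}=\frac12\Big(r_{ij}-\frac{r_i+r_j}2\Big)=\frac14\rho(U_i,U_j),\tag{2}$$
where
$$\rho(U,V)=\dim(U+V)-\dim(U\cap V)$$
is a metric on subspaces [4].

A *table* is a symmetric array $t=(t_{ij})$ of nonnegative rationals with zero diagonal. It is *metric* if it satisfies the triangle inequalities. It is *achievable* if $d_{ij}=c\,t_{ij}$ for some $c>0$ and some choice of $M$, $N$, $\mathbf\Phi$ and covariances.

It makes no difference whether $\mathbf\Phi$ is designed or has independent Gaussian entries. Given subspaces of $\mathbb R^M$, include $\mathbb R^M$ in any $\mathbb R^N$ with $N\ge M$ and let $\mathbf\Sigma_i$ be the projectors onto them. A Gaussian $\mathbf\Phi$ is almost surely injective on $\mathbb R^M$, so it preserves all the distances.

Nor is the notion an artifact of the Bhattacharyya bound. Appendix A shows that the true two-class MAP error probabilities give the same achievable tables.

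By (2), every achievable table is metric. We measure the failure of the converse by the *distortion*
$$D(t)=\inf\{D\ge1:\ t\le t'\le Dt\text{ entrywise for some achievable }t'\}.$$

## III. The Case of at Most Six Classes

Our first theorem describes the achievable tables completely when there are few classes.

**Theorem 1.** *For zero-mean classes in model (1):*

- *If $L\le5$, a table is achievable if and only if it is metric.*
- *If $L=6$, a table is achievable if and only if it is metric and, for every labeling of the classes as $p,a_1,a_2,b_1,b_2,q$,*
$$2t_{pq}+t_{a_1a_2}+t_{b_1b_2}\le\sum_{i=1}^2t_{pa_i}+\sum_{i,j=1}^2t_{a_ib_j}+\sum_{j=1}^2t_{b_jq}.\tag{3}$$

*None of the 90 distinct inequalities (3) is redundant.*

To interpret (3), arrange the classes in four layers, $p$, $\{a_1,a_2\}$, $\{b_1,b_2\}$ and $q$.

- The right side is the total diversity between consecutive layers.
- This total must pay both for the diversity between the two ends and for the diversity within the middle layers.

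The five-class statement follows quickly from the known extreme metrics, and the necessity of (3) from submodularity. The substance of the theorem is that nothing else is needed for six classes.

## IV. The Case of Many Classes

### A. A spectral constraint

Let $w_{ij}\ge0$ be symmetric weights with total sum one, and put $\pi_i=\sum_jw_{ij}$. We say that $w$ has *gap at least $\lambda$* if
$$\sum_{i,j}w_{ij}(f_i-f_j)^2\ge\lambda\sum_{i,j}\pi_i\pi_j(f_i-f_j)^2\quad\text{for all }f\in\mathbb R^L.\tag{4}$$
For uniform weights on the edges of a $k$-regular graph, the best $\lambda$ is $1-\lambda_2/k$, where $\lambda_2$ is the second largest adjacency eigenvalue.

**Theorem 2.** *Let $w$ have gap at least $\lambda>0$. For any zero-mean classes and any measurement matrix in (1),*
$$\sum_{i,j}\pi_i\pi_j\,d_{ij}\le\frac2\lambda\sum_{i,j}w_{ij}\,d_{ij}.\tag{5}$$
*The constant 2 cannot be replaced by a smaller universal constant.*

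Thus, if the easily confused pairs form a well-connected graph, the average pair is easily confused too. Two comparisons help to place the result.

- If all the $U_i$ are spanned by subsets of one basis, then $\rho$ is a Hamming distance, and (4) gives (5) with constant 1. General dictionaries double the constant, and can do no more.
- The field matters. Consider the walk on $n\times n$ matrices over $\mathbb F_2$ that adds $\mathbf u\mathbf v^T$, with $\mathbf u,\mathbf v$ independent and uniform. The character indexed by $\mathbf\Theta$ has eigenvalue $2^{-\mathrm{rank}\,\mathbf\Theta}$, so the gap is $1/2$. A step has rank at most one, while a uniform matrix has expected rank at least $n-1$. The graphs of these matrices therefore violate (5), with any fixed constant, for large $n$. Other rank inequalities that depend on the characteristic appear in [13].

### B. Approximate and exact achievability

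The next theorem shows that (5) accounts for the worst-case loss in meeting a specification.

**Theorem 3.** *For zero-mean classes in model (1):*

- *Every table with off-diagonal entries in $[1,2]$ is achievable.*
- *For rational $R\ge2$, the supremum of $D(t)$ over all $L$ and all metric tables with off-diagonal entries in $[1,R]$ equals $R/2$.*
- *The supremum of $D(t)$ over all metric tables on $L$ classes is $\Theta(\log L)$.*

A dynamic range of two is therefore the exact limit up to which every specification can be met. Beyond it, there is no effective analogue of Theorem 1 covering all $L$. This follows by a reduction from a theorem of Kühne and Yashfe [14].

**Theorem 4.** *No algorithm decides, given $L$ and an integer table on $L$ classes, whether the table is achievable.*

## V. Examples

*An impossible specification.* Join consecutive layers of Section III completely. The resulting graph is $K_{3,3}-e$, the complete bipartite graph with the edge $pq$ removed. For its path metric $t$, inequality (3) would read $10\le8$, so $D(t)\ge5/4$. Raising the eight edge entries from $1$ to $5/4$ gives a metric table with equality in (3), which is achievable by Lemma 2 below. Hence $D(t)=5/4$.

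*A large specification.* Place the classes on a 16-regular graph with gap at least $1/2$, and require adjacent classes to have diversity order at most $d_0$. The triangle inequality permits an average diversity of order $d_0\log L$. Theorem 2 limits the average to $4d_0$, however many measurements are taken.

## VI. Conclusion

Pairwise diversity orders of zero-mean classes obey more than the triangle inequality. The first additional constraint appears at six classes, where it completes the description. For many classes, a spectral constraint determines the worst-case approximation factor. All achievability statements here allow a common scale factor and arbitrarily many measurements. The least number of measurements needed for a given table remains open.

## Appendix A: Basic Constructions

The *cut* of a set $S$ of classes is the table equal to 1 on pairs separated by $S$ and 0 elsewhere.

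**Lemma 1.**

(a) *Cuts are achievable. Achievability is preserved by deleting or duplicating classes and by nonnegative rational combinations.*

(b) *For real $n\times n$ matrices $\mathbf A_i$, the table $\mathrm{rank}(\mathbf A_i-\mathbf A_j)$ is achievable.*

(c) *Every table with off-diagonal entries in $[1,2]$ is achievable.*

*Proof.* (a) For a cut, use the subspaces $0$ and $\mathbb R$. Deletion and duplication are immediate. Distances add under direct sums, so suitable numbers of copies realize any rational combination up to scale.

(b) The subspaces $\{(\mathbf u,\mathbf A_i\mathbf u):\mathbf u\in\mathbb R^n\}$ have distances $2\,\mathrm{rank}(\mathbf A_i-\mathbf A_j)$.

(c) The table is a rational convex combination of tables with off-diagonal entries in $\{1,2\}$, so assume it is one of these. We use the standard Jordan–Wigner construction. Let
$$\mathbf X=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad \mathbf Z=\begin{pmatrix}1&0\\0&-1\end{pmatrix}.$$
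Let $\mathbf S_i$ be the Kronecker product of $L$ factors, with $\mathbf X$ in position $i$, with $\mathbf Z$ in each position $j<i$ for which $t_{ij}=2$, and with $\mathbf I$ elsewhere. It is a symmetric involution of size $M=2^L$ and trace zero. Its fixed space $U_i$ has dimension $M/2$.

If $t_{ij}=2$, then $\mathbf S_i$ and $\mathbf S_j$ anticommute, so $U_i\cap U_j=0$. If $t_{ij}=1$, they commute and $\mathrm{tr}(\mathbf S_i\mathbf S_j)=0$, so
$$\dim(U_i\cap U_j)=\tfrac14\mathrm{tr}\big[(\mathbf I+\mathbf S_i)(\mathbf I+\mathbf S_j)\big]=M/4.$$
In both cases $\rho(U_i,U_j)=(M/2)t_{ij}$. ∎

*The true error probability.* Suppose $r_i\le r_j$, and let $s=\dim(U_i\cap U_j)$. The $\sigma$-neighborhood of the unit ball of $U_i\cap U_j$ has volume of order $\sigma^{M-s}$. On it, both class densities are at least a constant times $\sigma^{r_j-M}$. The two-class MAP error is therefore $\Omega(\sigma^{r_j-s})$.

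For an upper bound, decide for class $i$ when $\mathbf y$ is within $\epsilon=\sigma\log(1/\sigma)$ of $U_i$. Under class $i$, the error decays faster than any power of $\sigma$. Under class $j$, the projection of $\mathbf y$ onto $U_i^\perp$ has $r_j-s$ principal variances bounded away from zero, so the error is $O(\epsilon^{r_j-s})$.

The true diversity order is thus
$$(r_j-s)/2=d_{ij}+|r_i-r_j|/4.$$
This is the table (2) of the subspaces $U_i\oplus\mathrm{span}(\mathbf e_1,\dots,\mathbf e_{r_i})$. Conversely, the subspaces $U_i\oplus U_i^\perp\subseteq\mathbb R^{2M}$ have equal dimensions and true diversity orders $2d_{ij}$. The two notions of achievability coincide.

## Appendix B: Proof of Theorem 1

### 1) Necessity

For subspaces $W,X,Y$,
$$\rho(W,X\cap Y)+\rho(W,X+Y)\le\rho(W,X)+\rho(W,Y).\tag{6}$$
This follows from $\rho(W,X)=2\dim(W+X)-\dim W-\dim X$, the dimension formula, and the inclusion $W+(X\cap Y)\subseteq(W+X)\cap(W+Y)$.

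Let $P,A_1,A_2,B_1,B_2,Q$ be the six subspaces. Put $A^-=A_1\cap A_2$ and $A^+=A_1+A_2$, and define $B^\pm$ likewise. Apply (6) to the pair $A_1,A_2$ and then to the pair $B_1,B_2$. The right side of (3), evaluated on $\rho$, is at least
$$\sum_{\epsilon\in\{+,-\}}\big[\rho(P,A^\epsilon)+\rho(A^\epsilon,B^\epsilon)+\rho(B^\epsilon,Q)\big]+\rho(A^+,B^-)+\rho(A^-,B^+).$$
Each bracket is at least $\rho(P,Q)$. The last two terms sum to at least
$$(\dim A^+-\dim B^-)+(\dim B^+-\dim A^-)=\rho(A_1,A_2)+\rho(B_1,B_2).$$
This proves (3).

### 2) The case of equality

Fix a labeling, and let $F(t)$ be the right side of (3) minus the left side.

**Lemma 2.** *Every metric table on six classes with $F(t)=0$ is achievable.*

*Proof.* Define fourteen linear forms:
$$\begin{aligned}
\alpha_i&=t_{pa_i}+t_{a_iq}-t_{pq},\\
\beta_j&=t_{pb_j}+t_{b_jq}-t_{pq},\\
\gamma_{ij}&=t_{pa_i}+t_{a_ib_j}+t_{b_jq}-t_{pq},\\
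\eta_x&=t_{a_1x}+t_{xa_2}-t_{a_1a_2}\qquad(x=p,b_1,b_2),\\
\eta_x&=t_{b_1x}+t_{xb_2}-t_{b_1b_2}\qquad(x=q,a_1,a_2).
\end{aligned}$$
On a metric table they are nonnegative, and $\gamma_{ij}\ge\max(\alpha_i,\beta_j)$.

These forms are coordinates on the hyperplane $F=0$. To see this, suppose that $F$ and all the $\eta_x$ vanish. The four equations $\eta_{a_i}=\eta_{b_j}=0$ give
$$t_{a_1a_2}=t_{b_1b_2}=:v,\qquad t_{a_1b_1}=t_{a_2b_2},\qquad t_{a_1b_2}=t_{a_2b_1},\qquad \sum_{i,j}t_{a_ib_j}=2v.$$
Then $\eta_p=\eta_q=F=0$ gives $t_{pq}=v$. Summing the definitions of the $\gamma_{ij}$ yields
$$\begin{gathered}
2v=\sum_{i,j}\gamma_{ij},\qquad 2t_{a_1b_1}=\gamma_{11}+\gamma_{22},\qquad 2t_{a_1b_2}=\gamma_{12}+\gamma_{21},\\
2t_{pa_i}=\gamma_{i1}+\gamma_{i2},\qquad 2t_{qb_j}=\gamma_{1j}+\gamma_{2j}.
\end{gathered}\tag{7}$$
Finally, $\alpha_i$ and $\beta_j$ determine $t_{qa_i}$ and $t_{pb_j}$. So if all fourteen forms vanish on the hyperplane, then $t=0$.

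We now construct achievable tables in this hyperplane. We use the symmetries $a_1\leftrightarrow a_2$, $b_1\leftrightarrow b_2$ and $(p,a_1,a_2)\leftrightarrow(q,b_1,b_2)$, which preserve $F$ and permute the coordinates.

The cuts of $\{p\}$, $\{p,a_1\}$ and $\{p,a_2,b_1\}$ have $F=0$. Each has one nonzero coordinate, respectively $\eta_p=2$, $\eta_{a_1}=2$ and $\gamma_{11}=2$. By symmetry, there are cuts $h_x$ and $h_{ij}$ in the hyperplane whose only nonzero coordinates are $\eta_x=2$ and $\gamma_{ij}=2$, respectively.

For $S\subseteq\{a_1,a_2,b_1,b_2\}$, let $g_S$ be the point of the hyperplane with
$$\alpha_i=2\cdot 1[a_i\in S],\quad \beta_j=2\cdot1[b_j\in S],\quad \gamma_{ij}=\max(\alpha_i,\beta_j),\quad \eta_x=0.$$
Then $g_\emptyset=0$. Up to symmetry there are three other cases, with entries given by (7):

| Entries | $S=\{a_1\}$ | $S=\{a_1,b_1\}$ | $S\supseteq\{a_1,a_2\}$ |
|---|---|---|---|
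| $pq,\ a_1a_2,\ b_1b_2$ | 2, 2, 2 | 3, 3, 3 | 4, 4, 4 |
| $pa_1,\ pa_2$ | 2, 0 | 2, 1 | 2, 2 |
| $qb_1,\ qb_2$ | 1, 1 | 2, 1 | 2, 2 |
| $a_1b_1,\ a_1b_2,\ a_2b_1,\ a_2b_2$ | 1, 1, 1, 1 | 1, 2, 2, 1 | 2, 2, 2, 2 |
| $qa_1,\ qa_2$ | 2, 2 | 3, 2 | 4, 4 |
| $pb_1,\ pb_2$ | 1, 1 | 3, 2 | $2+\beta_1,\ 2+\beta_2$ |

In the first case, $a_2$ duplicates $p$ and all other entries are 1 or 2. In the third, all entries are 2 or 4. Both are achievable by Lemma 1.

For the second case, assign to $p,a_2,b_2,q$ the matrices
$$\mathbf I,\qquad \mathrm{diag}(-1,1,1),\qquad \mathrm{diag}(-1,-1,1),\qquad -\mathbf I.$$
Assign $\mathbf C_+$ to $a_1$ and $\mathbf C_-$ to $b_1$, where
$$\mathbf C_\pm=\begin{pmatrix}0&1&0\\0&0&1\\\pm1&0&0\end{pmatrix}.$$
For a diagonal sign matrix $\mathbf E$, the first two rows of $\mathbf E-\mathbf C_\pm$ are independent, and its determinant is $\det\mathbf E\mp1$. Its rank is therefore 2 if $\det\mathbf E=\pm1$, with the same sign as in $\mathbf C_\pm$, and 3 otherwise. Also $\mathrm{rank}(\mathbf C_+-\mathbf C_-)=1$. The fifteen ranks are exactly the listed entries, so Lemma 1(b) applies.

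Now let $t$ be metric with $F(t)=0$, and put $S(u)=\{a_i:\alpha_i>u\}\cup\{b_j:\beta_j>u\}$. Comparing coordinates gives
$$2t=\int_0^\infty g_{S(u)}\,du+\sum_{i,j}\big(\gamma_{ij}-\max(\alpha_i,\beta_j)\big)h_{ij}+\sum_x\eta_xh_x.$$
The integrand is a step function with finitely many rational breakpoints. The right side is thus a nonnegative rational combination of achievable tables. ∎

### 3) Sufficiency

We use the known classification of extreme six-point metrics [15]. The cone defined by the triangle inequalities on six points has 296 extreme rays. They are spanned by:

- the 31 nonzero cuts;
- the path metrics of $K_{2,3}$ with one vertex duplicated (150 rays), of $K_{2,4}$ (15 rays) and of $K_{3,3}$ (10 rays);
- the path metrics of $K_{3,3}-e$ (90 rays).

The first two groups are achievable by Lemma 1, since complete bipartite graphs have diameter at most two.

If $L\le5$, duplicate classes to reach six, and write the table as a nonnegative rational combination of these generators. Every generator used must vanish on a duplicated pair. The third group therefore does not occur, and the table is achievable.

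If $L=6$, let $\mathcal P$ be the pointed rational polyhedral cone defined by the triangle inequalities and all the inequalities (3). It suffices to achieve a rational generator $t$ of each extreme ray of $\mathcal P$. If some inequality (3) is tight at $t$, Lemma 2 applies. Otherwise $\mathcal P$ agrees with the metric cone near $t$, so $t$ is extreme in the metric cone. It is not in the third group, whose members violate (3). Hence it is achievable.

Finally, $\mathcal P$ has dimension 15 by Lemma 1(c). The fourteen tables $h_x$, $h_{ij}$ and $g_S$ with $|S|=1$ are linearly independent and lie in $\mathcal P\cap\{F=0\}$. Each inequality (3) thus defines a facet. These $6!/8=90$ inequalities are proportional neither to one another nor to a triangle inequality, so none is redundant. ∎

## Appendix C: Proof of Theorem 2

For positive definite matrices, let
$$\delta(\mathbf A,\mathbf B)=\|\log(\mathbf A^{-1/2}\mathbf B\mathbf A^{-1/2})\|.$$
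Up to a constant factor, this is the Fisher–Rao distance between centered Gaussians. We use three standard facts [16, Ch. 6], [17].

1. The function $\delta$ is a metric, invariant under $\mathbf A\mapsto\mathbf T\mathbf A\mathbf T^T$ for invertible $\mathbf T$.
2. We have $\|\log\mathbf A-\log\mathbf B\|\le\delta(\mathbf A,\mathbf B)$.
3. For positive definite $\mathbf K_1,\dots,\mathbf K_L$ and a probability vector $\pi$, there is a positive definite $\mathbf G$, the Karcher mean, with $\sum_i\pi_i\log(\mathbf G^{-1/2}\mathbf K_i\mathbf G^{-1/2})=\mathbf 0$.

Take $\mathbf K_i=\mathbf\Phi\mathbf\Sigma_i\mathbf\Phi^T+\sigma^2\mathbf I$. We first show that
$$\lim_{\sigma\to0}\frac{\delta(\mathbf K_i,\mathbf K_j)^2}{\log^2(1/\sigma^2)}=4d_{ij}.\tag{8}$$

Fix $i,j$. Choose an invertible $\mathbf T$ whose columns include bases of $U_i\cap U_j$, of $U_i$ and of $U_j$. For $l\in\{i,j\}$, let $\mathbf E_l$ be the diagonal zero-one matrix selecting the basis of $U_l$, and put $\mathbf K_l'=\mathbf T(\mathbf E_l+\sigma^2\mathbf I)\mathbf T^T$.

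Two positive semidefinite matrices with the same image are each bounded by a multiple of the other. Apply this to $\mathbf\Phi\mathbf\Sigma_l\mathbf\Phi^T$ and $\mathbf T\mathbf E_l\mathbf T^T$, and to $\mathbf I$ and $\mathbf T\mathbf T^T$. We obtain $\kappa\ge1$, independent of $\sigma$, with
$$\kappa^{-1}\mathbf K_l'\preceq\mathbf K_l\preceq\kappa\mathbf K_l'.$$
Hence $\delta(\mathbf K_l,\mathbf K_l')\le\sqrt M\log\kappa$. The matrices $\mathbf E_i$ and $\mathbf E_j$ differ in exactly $\rho(U_i,U_j)=4d_{ij}$ positions, so
$$\delta(\mathbf K_i',\mathbf K_j')=\sqrt{4d_{ij}}\,\log(1+\sigma^{-2}).$$
The triangle inequality gives (8).

Now fix $\sigma$, let $\mathbf G$ be the Karcher mean, and put $\mathbf Y_i=\log(\mathbf G^{-1/2}\mathbf K_i\mathbf G^{-1/2})$. Then $\sum_i\pi_i\mathbf Y_i=\mathbf 0$ and $\|\mathbf Y_i\|=\delta(\mathbf G,\mathbf K_i)$. Facts 1 and 2 give
$$\|\mathbf Y_i-\mathbf Y_j\|\le\delta(\mathbf K_i,\mathbf K_j)\le\|\mathbf Y_i\|+\|\mathbf Y_j\|.$$
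Applying (4) to each matrix entry, we obtain
$$\begin{aligned}
\sum_{i,j}\pi_i\pi_j\,\delta(\mathbf K_i,\mathbf K_j)^2
&\le4\sum_i\pi_i\|\mathbf Y_i\|^2
=2\sum_{i,j}\pi_i\pi_j\|\mathbf Y_i-\mathbf Y_j\|^2\\
&\le\frac2\lambda\sum_{i,j}w_{ij}\|\mathbf Y_i-\mathbf Y_j\|^2
\le\frac2\lambda\sum_{i,j}w_{ij}\,\delta(\mathbf K_i,\mathbf K_j)^2.
\end{aligned}$$
Divide by $\log^2(1/\sigma^2)$ and use (8). This proves (5).

For sharpness, we use a consequence of Friedman's theorem [18]. For every even $k\ge6$ and all sufficiently large $L$, there is a $k$-regular graph $H_{k,L}$ on $L$ vertices with gap at least $\lambda_k=1-2/\sqrt k$. The table equal to 1 on its edges and 2 on its non-edges is achievable by Lemma 1(c). Its average over edges is 1, while its average over all pairs tends to 2 as $L\to\infty$. Any universal constant in (5) is therefore at least $2\lambda_k$. Let $k\to\infty$. ∎

## Appendix D: Proof of Theorem 3

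The first assertion is Lemma 1(c).

*Upper bounds.* If the off-diagonal entries of $t$ lie in $[1,R]$, put $t'_{ij}=\max(t_{ij},R/2)$ for $i\ne j$. These entries lie in $[R/2,R]$, so $t'$ is achievable. Moreover, $t\le t'\le(R/2)t$.

For a general metric table, Bourgain's theorem [7], [8] gives a nonnegative combination of cuts $t'$ with $t\le t'\le O(\log L)\,t$. Round each positive coefficient up to a rational, by a factor of at most two, and apply Lemma 1(a).

*Lower bounds.* We follow the expander argument of [8], using (5). Let $t$ equal 1 on the edges of $H_{k,L}$. If $t'$ is achievable and $t\le t'\le Dt$, then
$$\frac1{L^2}\sum_{i,j}t_{ij}\le\frac1{L^2}\sum_{i,j}t'_{ij}\le\frac{2D}{\lambda_k}.\tag{9}$$
A ball of radius $r$ in this graph has at most $k^{r+1}$ vertices.

First let $t$ be the path metric truncated at $R$. For fixed $k$ and $R$, its average tends to $R$ as $L\to\infty$. By (9), the supremum of $D(t)$ is at least $\lambda_kR/2$. Letting $k\to\infty$ gives $R/2$.

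Next let $t$ be the untruncated path metric, with $k=16$. The ball bound shows that its average is $\Omega(\log L)$. Then (9) gives $D(t)=\Omega(\log L)$. ∎

## Appendix E: Proof of Theorem 4

The following problem is undecidable [14, Theorem 1.3]. Given a loopless matroid on a finite set $E$ with rank function $f$, decide whether there are an integer $c\ge1$ and real subspaces $V_e$ such that
$$\dim\sum_{e\in S}V_e=c\,f(S)\quad\text{for all }S\subseteq E.\tag{10}$$
Take one class for each subset of $E$, and set
$$t_{ST}=2f(S\cup T)-f(S)-f(T).$$
If (10) holds, the subspaces $\sum_{e\in S}V_e$ achieve $t$.

Conversely, suppose $\rho(U_S,U_T)=c\,t_{ST}$. By taking direct sums, we may assume that $c$ is an integer. Put $P=U_\emptyset$ and $Q=U_E$. For any subspace $U$, the dimension formula gives
$$\begin{aligned}
\tfrac12\big[\rho(P,U)+\rho(U,Q)-\rho(P,Q)\big]
={}&\big[\dim U-\dim\big((U\cap P)+(U\cap Q)\big)\big]\\
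&+\big[\dim(P\cap Q)-\dim(U\cap P\cap Q)\big].
\end{aligned}$$
For $U=U_S$ the left side vanishes, so both nonnegative terms on the right vanish. Thus every $U_S$ contains $P\cap Q$. After passing to the quotient by $P\cap Q$, we have $U_S=P_S\oplus Q_S$ with $P_S\subseteq P$ and $Q_S\subseteq Q$.

Replace each $P_S$ by its orthogonal complement in $P$, for a fixed inner product. This preserves all distances and makes $U_\emptyset=0$. Consequently,
$$\dim U_S=c\,f(S),\qquad \dim(U_S+U_T)=c\,f(S\cup T).$$
For $S\subseteq T$, these identities force $U_S\subseteq U_T$. Comparing dimensions then gives $U_{S\cup T}=U_S+U_T$ for all $S,T$. Hence $V_e=U_{\{e\}}$ satisfies (10). An algorithm for achievability would therefore decide the matroid problem. ∎
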